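# A Direct Proof of the Privacy Tradeoff in Quantized Private Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private inference, a server with a weight vector $\mathbf w\in A^n$, where $A$ is a finite set, needs the inner product of $\mathbf w$ with a user's data. The server publishes a query $Q$, and the user returns $\ell$ linear projections of the data. Deng, Ramkumar, Bitar and Raviv proved that $I(W;Q)+\ell\log|A|\ge n\log|A|$ for uniform weights and polynomial decoding. We give a one-paragraph proof of this tradeoff. Two data vectors that produce the same answer must have the same inner product with $\mathbf w$, and so the query together with $\ell$ of the weights determines all the others. The proof uses no lemmas and applies to every decoder, every weight distribution, and randomized queries. We also observe that an elementary protocol comes within one projection of the bound for every real alphabet, and we determine when the bound is met exactly.

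**Index Terms.** Information-theoretic privacy, private inference, quantized models.

## I. Introduction

When a trained model is offered as a service, both sides have something to protect. The weights belong to the provider, and the input may be personal to the customer. *Private inference* (PI) asks how to evaluate the model while limiting what each party learns. Cryptographic solutions use tools such as homomorphic encryption [5] and multiparty computation [8].

Raviv, Bitar and Yaakobi [11] proposed an information-theoretic formulation, modeled on private information retrieval [1], in which the server retrieves the inner product of its weights with the data. For weights in $\{\pm1\}$, they proved a tradeoff between the privacy of the two parties and gave a matching protocol. Deng, Ramkumar, Bitar and Raviv [3, Thm. 4] extended the tradeoff to all finite alphabets. That theorem is the benchmark for every protocol in [3], and it is the subject of this paper. Approximate retrieval, which we do not consider, is studied in [4].

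The simplest earlier proof that we know is the one in [3], which has three stages. First, the decoder is expanded as a multivariate polynomial, and a comparison of coefficients places $\mathbf w$ in the span of the user's projection vectors. Second, a separate lemma, attributed to [6] and proved by row reduction, shows that an $\ell$-dimensional subspace contains at most $|A|^\ell$ points of $A^n$. Third, this count is turned into an entropy bound.

We look at the *columns* of the user's projection matrix instead of its rows. Each column is the answer to a unit data vector, so correctness of the protocol turns a linear relation among the columns directly into the same relation among the weights. This one step replaces the first two stages, and it makes the assumption on the decoder unnecessary.

The underlying ideas are classical. Choosing a few coordinates that determine the rest is the information-set idea of coding theory. It is also the idea behind Odlyzko's bound [9], which is the case $A=\{\pm1\}$ of the lemma above. Comparing two inputs that produce the same message is standard in communication complexity. Our contribution is to apply the two ideas together, directly to the protocol.

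Section II states the problem and our results. Section III describes a protocol, which is used only to assess tightness. Section IV proves the tradeoff and discusses optimality, and Section V concludes. The proof of the tradeoff, in Section IV-A, depends only on the definitions.

## II. Preliminaries

### A. Problem statement

Let $A\subset\mathbb R$ be finite. The server's weight vector $\mathbf w\in A^n$ is a realization of a random variable $W$, which is uniform unless stated otherwise. The user's data is $\mathbf x\in\mathbb R^n$. A *query-answer protocol* has three steps.

1. The server publishes a query $\mathbf q$. It is a realization of a discrete random variable $Q$, generated from $W$ either deterministically or at random.
2. The query determines a matrix $V_{\mathbf q}\in\mathbb R^{\ell\times n}$, and the user returns the answer $V_{\mathbf q}\mathbf x^\intercal$.
3. The server outputs an arbitrary function of $\mathbf w$, $\mathbf q$ and the answer.

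The output must equal $\mathbf w\mathbf x^\intercal$ for every $\mathbf x\in\mathbb R^n$ and every pair $(\mathbf w,\mathbf q)$ of positive probability. Following [3], [11], there are three figures of merit, all of which should be small:

- **Publication cost:** the length $d$ of the query in bits.
- **Server-privacy:** the leakage $I(W;Q)$.
- **User-privacy:** the number $\ell$ of projections.

In the *joint retrieval* variant, the elements of $A=\{\pm1\}^m$ are column vectors. Then $\mathbf w$ is an $m\times n$ matrix, and the required output is $\mathbf w\mathbf x^\intercal=\sum_j x_jw_j\in\mathbb R^m$.

**Remark 1.** In [3], $Q$ is a function of $W$, and the decoder is described as a polynomial that depends only on $Q$. If this is read literally, the user can run the decoder on unit vectors and learn all of $\mathbf w$, so the tradeoff is trivial. The protocols of [3] decode with private keys, so the meaningful reading allows the coefficients to depend on $\mathbf w$ as well. Step 3 covers both readings.

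### B. Our contributions

Our main contribution is a direct proof of
$$
I(W;Q)+\ell\log|A|\ \ge\ n\log|A| \tag{1}
$$
for all query-answer protocols (Theorem 2). This includes [3, Thm. 4] in full, as well as the joint retrieval bound that [3] obtains from it by a reduction.

Two further results describe how tight (1) is. For every finite real alphabet, one extra projection suffices to reach the leakage it permits (Theorem 1). Apart from degenerate cases, equality is possible only for $A=\{\pm a\}$ (Theorem 3).

### C. Notations

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. Weight and data vectors are rows, and $\mathbf e_j$ is the $j$-th unit vector. The restriction of $\mathbf w$ to $J\subseteq[n]$ is $\mathbf w|_J$. A vector is *supported on* $J$ if it vanishes outside $J$. The entrywise product is denoted by $\circ$.

## III. The PI Problem for an Arbitrary Alphabet

### A. The protocol

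The protocol has a privacy parameter $t$ and comes in two versions.

*The plain version* applies to any finite $A\subset\mathbb R$ and $0\le t\le n$.

1. The server publishes $w_{t+1},\dots,w_n$.
2. The user returns $x_1,\dots,x_t$ and $s=\sum_{j>t}x_jw_j$.
3. The server outputs $\sum_{j\le t}x_jw_j+s$.

*The keyed version* applies to $A=\{\pm1\}^m$ and $t\in[n]$. Put $u_j=w_t\circ w_j$ for $j\ge t$. Since $u_t$ is the all-ones vector, it need not be published.

1. The server publishes $u_{t+1},\dots,u_n$.
2. The user returns $x_1,\dots,x_{t-1}$ and the $m$ entries of $s=\sum_{j\ge t}x_ju_j$.
3. The server outputs $\sum_{j<t}x_jw_j+w_t\circ s$.

Both outputs equal $\mathbf w\mathbf x^\intercal$, the second because $w_t\circ u_j=w_j$. For $m=1$, the keyed version is the improved random key protocol of [3, Sec. III-A] with the partition $\{1\},\dots,\{t-1\},\{t,\dots,n\}$.

### B. Merit of the protocol

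**Theorem 1.** *Both versions have $I(W;Q)=(n-t)\log|A|$ and $d=\lceil (n-t)\log|A|\rceil$. The plain version has $\ell=t+1$, and the keyed version has $\ell=t-1+m$.*

*Proof.* The query is a function of $W$, so $I(W;Q)=H(Q)$. It is uniform on $A^{n-t}$; in the keyed version, this holds conditionally on each value of $w_t$. This gives the leakage and the publication cost. The values of $\ell$ are read off from Step 2. ∎

## IV. Bounds and Optimality of Protocols

### A. General privacy tradeoff

**Theorem 2.** *For every finite alphabet $A$, every distribution of $W$ on $A^n$, and every query-answer protocol,*
$$
I(W;Q)+\ell\log|A|\ \ge\ H(W).
$$
*In particular, (1) holds when $W$ is uniform.*

*Proof.* Fix a query $\mathbf q$. The columns of $V_{\mathbf q}$ lie in $\mathbb R^\ell$, so at most $\ell$ of them, indexed by a set $J$, span the rest. In other words, for each $j\in[n]$ there is a vector $\mathbf y_j$ supported on $J$ with $V_{\mathbf q}\mathbf y_j^\intercal=V_{\mathbf q}\mathbf e_j^\intercal$, where $J$ and $\mathbf y_j$ are chosen from $\mathbf q$ alone. The server receives the same answer for the data $\mathbf e_j$ as for the data $\mathbf y_j$, so it gives the same output:
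$$
w_j=\mathbf w\mathbf e_j^\intercal=\mathbf w\mathbf y_j^\intercal. \tag{2}
$$
The right-hand side involves only the weights in $J$. Thus, given $Q$, at most $\ell$ symbols of $A$ determine $W$, and so $H(W)-I(W;Q)=H(W\mid Q)\le\ell\log|A|$. ∎

The proof does not use that the $w_j$ are scalars. It therefore applies verbatim to joint retrieval, where it gives $I(W;Q)+m\ell\ge mn$. It also applies with $\mathbb C$ in place of $\mathbb R$, which covers the roots-of-unity setting of [3, App. A].

For the publication cost, recall that a prefix-free encoding of $Q$ has expected length at least $H(Q)$ [2, Thm. 5.3.1]. Hence $\mathbb E[d]\ge I(W;Q)$, as noted in [3, Thm. 5].

### B. Optimality of the protocol

For $A=\{\pm1\}$, the keyed version has $\ell=t$ and $d=I(W;Q)=n-t$. It meets both bounds, which recovers the optimal tradeoff of [3], [11].

For any finite $A\subset\mathbb R$ and $\ell\in[n]$, Theorem 2 and the plain version with $t=\ell-1$ give
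$$
(n-\ell)\log|A|\ \le\ \inf I(W;Q)\ \le\ (n-\ell+1)\log|A|, \tag{3}
$$
where the infimum is over protocols with $\ell$ projections. The authors of [3] ask whether (1) can be strengthened using the coefficient complexity of $A$, a parameter introduced in [10]. By (3), no strengthening can gain more than $\log|A|$ bits.

At leakage $(n-t)\log|A|$, the plain version uses $t+1$ projections. The protocols of [3] use $(|A|-1)t+1$ projections for the alphabets called *hard* there, and $2t$ for $\{0,\pm1\}$.

### C. The case of equality

Identity (2) also shows when the bound is attained. The following theorem is proved in the appendix.

**Theorem 3.** *Let $A\subset\mathbb R$ be finite with $|A|\ge2$, let $W$ be uniform, and let $1\le\ell<n$. Some protocol attains equality in (1) if and only if $A=\{\pm a\}$ for some $a>0$.*

A joint retrieval protocol yields a protocol with the same parameters for the $2^m$-element alphabet $\{\sum_{i=1}^m2^{i-1}\varepsilon_i:\varepsilon_i\in\{\pm1\}\}$. Hence equality is also impossible for joint retrieval when $m\ge2$ and $1\le\ell<n$.

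**Remark 2.** Sections VI-C and VI-D of [3] assert equality for joint retrieval and for the alphabets of size $2^m$ called *perfect* there, whenever $\ell=t\ge2^{m-1}$. By Theorem 3, this cannot hold for $m\ge2$ and $t<n$ if $Q$ includes everything the server publishes. Those protocols publish both a syndrome and a partition of $[n]$ that depends on $\mathbf w$, whereas the leakage calculation in [3, Thm. 2] treats the partition as fixed. The lower bound of [3] and its $\{\pm1\}$ protocols are unaffected.

## V. Conclusion and Future Work

The privacy tradeoff expresses a simple fact: if $\ell$ projections suffice for exact retrieval, then the query and $\ell$ weights reveal the whole weight vector. The bound is tight to within one projection for every finite real alphabet. We have not determined the exact optimum inside the interval (3) for alphabets other than $\{\pm a\}$. Also, the plain protocol is nearly optimal even though it exposes individual weights and features. This suggests studying privacy measures that account for which information is disclosed, as well as how much.

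## Appendix: Omitted Proof

The restriction on coefficients derived below is in the spirit of the analysis of large hypercube intersections in [6], [7].

*Proof of Theorem 3.* If $A=\{\pm a\}$, rescaling the keyed protocol with $m=1$ and $t=\ell$ gives equality.

Conversely, suppose that equality holds, so that $H(W\mid Q)=\ell\log|A|$. For each query $\mathbf q$ of positive probability, the proof of Theorem 2 gives a set $J$ with
$$
H(W\mid Q=\mathbf q)=H(W|_J\mid Q=\mathbf q)\le|J|\log|A|\le\ell\log|A|.
$$
Both inequalities must then be equalities. Hence $|J|=\ell$, and $W|_J$ is uniform on $A^J$ given $Q=\mathbf q$.

Fix such a query and an index $j$. By (2), $W_j$ is a linear form in $W|_J$, and this form maps all of $A^J$ into $A$. Suppose it had two nonzero coefficients $\alpha$ and $\beta$. Then $A$ would contain a translate of the sumset $\alpha A+\beta A$. This is impossible, since the sumset contains the $|A|$ elements of $\alpha A+\min(\beta A)$ and the strictly larger element $\max(\alpha A)+\max(\beta A)$.

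Therefore, given $Q=\mathbf q$, we have $W_j=cW_i$ for some $i\in J$ and some constant $c$ with $cA\subseteq A$. If $c\neq0$, then $cA=A$, and comparing the largest absolute values gives $|c|=1$. If $c=0$, then $0\in A$. Put $a=\min_{b\in A}|b|$. In both cases, $|W_i|=a$ implies $|W_j|=a$.

Let $p>0$ be the fraction of elements of $A$ with absolute value $a$, and let $E$ be the event that all $n$ weights have absolute value $a$. Given $Q=\mathbf q$, the event $E$ occurs exactly when the $\ell$ weights in $J$ have absolute value $a$. So $\Pr(E\mid Q=\mathbf q)=p^\ell$ for every $\mathbf q$. Averaging over $\mathbf q$ gives $p^\ell=\Pr(E)=p^n$. Since $\ell<n$, we get $p=1$, and since $|A|\ge2$, this means $A=\{\pm a\}$ with $a>0$. ∎
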